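# LOWER BOUNDS FOR A FEASIBLE DIRECTIONS METHOD THAT SAMPLES FUNCTIONAL CONSTRAINTS AT THEIR LOCAL MAXIMIZERS

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Gonzaga, Polak and Trahan [1] gave a method of feasible directions for the problem

$$\min\{f^0(z)\mid \phi^j(z,\omega)\le 0\ \ \forall\omega\in\Omega,\ j=1,\dots,m\},\tag{1}$$

where $z\in\mathbb R^n$ and $\Omega$ is a compact interval. The earlier method of Polak and Mayne [2] tests each search direction against the gradients at all $\varepsilon$-active points of $\Omega$. In [1] the direction is computed from the $\varepsilon$-active local maximizers, or *peaks*, and the test is deleted. It is proved there that accumulation points are still stationary, but no rate is given.

In this paper we determine what the deletion costs. We study the conceptual algorithm of [1], with its quadratic program, from a feasible starting point, on problems with Lipschitz gradients and bounded constraint gradients. If a test is reinstated, a $\tau$-stationary point is found in $O(\tau^{-3})$ iterations. On convex problems with a Slater point and quadratic growth, the cost error after $i$ iterations is then $O(i^{-2})$. Without the test we prove the following, for every choice of the algorithm's parameters.

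1. **The flatness of the peaks determines the worst case.** Suppose that a peak can always be reached with a rise of at least $\rho(s)$, where $s$ is the distance travelled. For $\rho(s)=O(s^3)$ with convex derivative, the worst-case iteration count is $1/\rho(\tau)$, up to constant factors inside and outside $\rho$. For polynomial constraints of even degree $d\ge4$ in $\omega$ that are uniformly nonconstant, it is $\Theta(\tau^{-d})$. The corresponding worst-case error in the convex case is $\Theta(i^{-2/(d-2)})$.

2. **The convergence theorem of [1] admits no rate.** Convergence can be slower than any prescribed sequence on a single convex $C^\infty$ problem in three variables, with one peak, a Slater point and quadratic growth.

3. **No line search restores a uniform bound.** There is a bounded family of linear problems in four variables, polynomial of fixed degree in $\omega$, on which the number of iterations needed for a fixed accuracy is unbounded. This holds even if the feasible step sizes are chosen with full knowledge of the problem.

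The closest earlier work is that of Panier and Tits [3], who observed that the *mesh* version of the method can fail to converge, and repaired it by adding memory. Our examples use exact peaks and satisfy the assumptions of the convergence theorem of [1]. Rates for finitely many constraints go back to Pironneau and Polak [4]. Rates for other semi-infinite methods can be found in [5,6]. We know of no earlier rate for the rule of [1] at degenerate peaks, although selecting peaks remains common in control design [7].

Our lower bounds concern the method rather than the information it receives. For unconstrained minimization of such max functions, the subgradient method reaches near-stationarity in $O(\tau^{-4})$ steps [8]. That order is optimal for general weakly convex functions [9].

Three ideas are borrowed. Zigzagging with summable steps is Wolfe's jamming phenomenon [10]; see [11] for a recent analysis, which like Wolfe's concerns a particular line search. The exponent $d$ agrees with the known bound for gradient descent when the gradient is Hölder of order $1/(d-1)$ [12]. Building a function while the algorithm runs is the resisting oracle technique [13].

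## II. Definitions and Assumptions

Let $F$ be the feasible set of (1), and let $E(z)\triangleq f^0(z)-\inf_F f^0$. For $z\in F$ and $\varepsilon\ge0$, define

$$\Omega^j_\varepsilon(z)\triangleq\{\omega\in\Omega\mid\phi^j(z,\omega)\ge-\varepsilon\}.$$

A *peak* of a function $p$ on $\Omega$ is a left local maximizer in the sense of [1]. That is, it is a point $\bar\omega$ such that, for $\omega\in\Omega$ near $\bar\omega$, we have $p(\omega)<p(\bar\omega)$ on the left and $p(\omega)\le p(\bar\omega)$ on the right.

We write $\operatorname{Nr}Y$ for the point of least norm in the convex hull of a compact set $Y$. Given compact sets $S^j\subset\Omega$, the quadratic program of [1] at a feasible point has the solution

$$h=-\operatorname{Nr}\{\nabla f^0(z);\ \nabla_z\phi^j(z,\omega),\ \omega\in S^j,\ j=1,\dots,m\}\tag{2}$$

and the value $-\frac12\|h\|^2$. Every vector $g$ listed in (2) satisfies $\langle g,h\rangle\le-\|h\|^2$.

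We call $z\in F$ *$\tau$-stationary* if (2) with $S^j=\Omega^j_\tau(z)$ gives $\|h\|\le\tau$. For $\tau=0$ this is the Fritz John condition used in [1].

From a feasible point, Algorithm I of [1] with $\pi=2$ reads as follows.

**Algorithm I**

*Data:* $\alpha,\beta\in(0,1)$, $\delta\in(0,1]$, $\varepsilon_0>\varepsilon_1>0$, $M>0$, $z_0\in F$. Set $i=0$.

*Step 1:* Put $\varepsilon=\varepsilon_0$.

*Step 2:* Let $S^j$ be the set of peaks of $\phi^j(z_i,\cdot)$ that lie in $\Omega^j_\varepsilon(z_i)$. Compute $h$ from (2).

*Step 3:* If $\|h\|^2\ge2\delta\varepsilon$, go to Step 4. Otherwise halve $\varepsilon$. Stop if $\varepsilon\le\varepsilon_1$ and $z_i$ is $0$-stationary, and return to Step 2 if not.

*Step 4:* Find the largest $\sigma\in\{1,\beta,\beta^2,\dots\}$ with $\sigma\le M$ such that

$$z_i+\sigma h\in F,\qquad f^0(z_i+\sigma h)-f^0(z_i)\le-\alpha\sigma\delta\varepsilon.\tag{3}$$

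Put $z_{i+1}=z_i+\sigma h$, increase $i$ by one, and return to Step 1. □

For comparison we define the *tested algorithm*. It may use any compact sets $S^j\subset\Omega^j_\varepsilon(z_i)$ in Step 2, provided that the direction passed to Step 4 satisfies

$$\langle\nabla_z\phi^j(z_i,\omega),h\rangle\le-\tfrac12\|h\|^2\qquad\forall\omega\in\Omega^j_\varepsilon(z_i),\ \forall j.\tag{4}$$

This is a test of the kind used in [2]. The choice $S^j=\Omega^j_\varepsilon(z_i)$ always passes it.

We call a problem *admissible* if it satisfies Assumptions 1–5 of [1]. These require that $f^0$, $\phi^j$ and their $z$-gradients be continuous, and that at every $z\in\mathbb R^n$:

- the $0$-active sets are finite;
- the $\varepsilon$-active sets consist of finitely many intervals and contain finitely many peaks;
- the convex hull of the $0$-active constraint gradients omits the origin.

At infeasible points, activity is measured from the largest violation.

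In our examples each $\phi^j(z,\cdot)$ is strictly concave, strictly monotone, or a nonconstant polynomial. Moreover, one fixed vector has a negative inner product with all constraint gradients. Such problems are admissible.

The quantitative hypotheses are as follows, with $L\ge1$.

**Assumption A.** The functions $\phi^j$ are continuous, and $f^0$ is bounded below on $F$. The gradient $\nabla f^0$ is $L$-Lipschitz. Each $\nabla_z\phi^j$ has norm at most $L$ and is $L$-Lipschitz in $z$ and in $\omega$.

**Assumption B.** The function $\rho$ is convex on $[0,\infty)$, zero at $0$, and positive elsewhere. For all $z\in F$, all $j$ and all $\omega\in\Omega$, there is a peak $\omega'$ of $\phi^j(z,\cdot)$ with

$$\phi^j(z,\omega')-\phi^j(z,\omega)\ge\rho(|\omega'-\omega|).$$

**Assumption C.** The functions $f^0$ and $\phi^j(\cdot,\omega)$ are convex. There is a solution $z^*$ such that $\|z-z^*\|^2\le LE(z)$ whenever $z\in F$ and $E(z)\le1$. There is a point $\bar z$ with $\|\bar z-z^*\|\le L$, $E(\bar z)\le L$, and $\phi^j(\bar z,\cdot)\le-1$ for all $j$.

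Assumption B holds with $\rho(s)=\kappa s^d$, for some $\kappa>0$, if each $\phi^j(z,\cdot)$ is a polynomial of degree at most $d$ that is *uniformly nonconstant*. By this we mean that its oscillation over $\Omega$ is bounded away from zero for $z\in F$. To see this, climb monotonically from $\omega$ to a peak at distance $s>0$. Lagrange interpolation at $d+1$ equally spaced points of the climb bounds the oscillation over $\Omega$ by a constant times $s^{-d}$ times the rise.

An ordinary constraint $g(z)\le0$ can be written as $g(z)-\rho(\omega-\min\Omega)\le0$. This satisfies Assumption B and leaves the iterates of Algorithm I unchanged.

## III. The Upper Bounds

The letter $C$ denotes a positive constant that may change from line to line. The lemmas are proved in Appendix A.

**Lemma 1.** *Under Assumptions A and B, an iteration of Algorithm I that reaches Step 4 with the value $\varepsilon$ lowers the cost by at least*

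$$C^{-1}\min\{\varepsilon^{3/2},\ \rho(\sqrt\varepsilon/C)\}.$$

*Under Assumption A alone, an iteration of the tested algorithm lowers it by at least $C^{-1}\varepsilon^{3/2}$. Here $C$ depends only on $L$ and the parameters of the algorithm.*

**Theorem 1.** *Let Assumptions A and B hold.*

*(a) For $0<\tau\le1$, Algorithm I reaches a $\tau$-stationary point in at most*

$$\frac{C\,E(z_0)}{\min\{\tau^3,\rho(\tau/C)\}}$$

*iterations.*

*(b) Suppose also that Assumption C holds, that $E(z_0)\le1$, and that $\rho(s)=\kappa s^d$ with $d\ge3$. Then every iterate with $i\ge1$ satisfies $E(z_i)\le Ci^{-2/(d-2)}$.*

*For the tested algorithm Assumption B is not needed, and the two bounds become $CE(z_0)\tau^{-3}$ and $Ci^{-2}$. The constants depend only on $L$, the parameters and, in (b), on $\kappa$ and $d$.*

*Proof:* (a) If $z_i$ is not $\tau$-stationary, every trial with $\varepsilon\le\tau^2/2$ gives $\|h\|>\tau$ and passes Step 3. The accepted $\varepsilon$ is therefore at least $\min\{\varepsilon_0,\tau^2/4\}$. Now sum the decreases given by Lemma 1.

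(b) Let $z$ be an iterate and $\varepsilon$ its accepted value. We claim that $E(z)\le C\varepsilon$. Since $E(z)\le1$, we may assume that $\varepsilon<\varepsilon_0$ and that $2\varepsilon+4L\sqrt\varepsilon\le\frac12$.

The trial with $2\varepsilon$ failed. Hence there is a convex combination

$$v=\mu_0\nabla f^0(z)+\sum_{k\ge1}\mu_k\nabla_z\phi^{j_k}(z,\omega_k)$$

with $\|v\|\le2\sqrt\varepsilon$ and $\phi^{j_k}(z,\omega_k)\ge-2\varepsilon$. By convexity, for every $z'$,

$$\langle v,z'-z\rangle\le\mu_0\big(f^0(z')-f^0(z)\big)+\sum_{k\ge1}\mu_k\phi^{j_k}(z',\omega_k)+2\varepsilon .$$

Take $z'=\bar z$, so that $\|z'-z\|\le2L$. This gives $-4L\sqrt\varepsilon\le\mu_0L-(1-\mu_0)+2\varepsilon$, and hence $\mu_0\ge1/(2L+2)$. Taking $z'=z^*$ gives $\mu_0E(z)\le2\varepsilon+2\sqrt{L\varepsilon E(z)}$, which proves the claim.

Lemma 1 now yields $E(z_{i+1})\le E(z_i)-C^{-1}E(z_i)^{d/2}$. Thus $E(z_i)^{1-d/2}$ grows by at least a constant at each iteration, and the bound follows. For the tested algorithm the same argument applies with $d=3$. □

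## IV. The Lower Bounds

In all our examples the direction can be written down explicitly.

**Lemma 2.** *Write $z=(x,y,t)$ with $x\in\mathbb R^k$. Suppose that the gradients in (2) are $\nabla f^0(z)=(0,c,1)$ and $(a,0,-1)$, where $a$ ranges over a nonempty compact set $Y$. Let $v=\operatorname{Nr}Y$ and $D=4+c^2+\|v\|^2$. Then*

$$h=-\frac1D\Big((2+c^2)v,\ \ (2+\|v\|^2)c,\ \ \|v\|^2-c^2\Big),\tag{5}$$

$$\|h\|^2=\frac{c^2+\|v\|^2+c^2\|v\|^2}{D}\ \ge\ \frac{c^2}{4+c^2}.\tag{6}$$

In this section $x$ is a scalar, $\Omega=[-1,1]$, and the problem is

$$\min\{t+g(y)\mid x\omega-b(\omega)-t\le0\ \ \forall\omega\in\Omega\}.\tag{7}$$

The functions $b$ and $g$ are convex and continuously differentiable, and $g'$ is $1$-Lipschitz. The constraint says that

$$t\ge\Phi(x)\triangleq\max_{\omega\in\Omega}\,(x\omega-b(\omega)).$$

There is exactly one peak, the leftmost maximizer, and it is the number $v$ in (5). For $\sigma\le1$ the cost falls by at least $\sigma\|h\|^2/2\ge\sigma\delta\varepsilon$. Hence the second test in (3) always holds.

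**Lemma 3.** *(a) Suppose that $b$ is even and strictly convex, $b(0)=0$, and $b'$ is convex on $[0,1]$. Then the rise from any $\omega$ to the peak $v$ is at least $4b(|\omega-v|/2)$.*

*(b) Suppose that $g(0)=0$, $g(y)\ge y^2/6$, and $b(\omega)-b(0)-b'(0)\omega\le K\omega^2$ on $\Omega$, with $K\ge2$. Then (7) satisfies Assumptions A and C with $L=4K+6$.*

We first show that Theorem 1 is sharp.

**Theorem 2.** *Fix any parameters for Algorithm I.*

*(a) Let $\rho$ be continuously differentiable, with $\rho'$ convex, $\rho'>0$ on $(0,\infty)$, and $\rho(s)=O(s^3)$ as $s\to0$. For every small $\tau>0$ there is an admissible problem, linear in $z\in\mathbb R^3$, that satisfies Assumptions A and B with $L=2$. It has a feasible point $z_0$ with $E(z_0)\le1$ from which no iterate with*

$$i\le\frac{\beta}{8\rho(12\tau)}$$

*is $\tau$-stationary.*

*(b) Let $\rho(s)=s^d$ with $d\ge3$. For every large $i$ there is an admissible problem that satisfies Assumptions A, B and C, with $E(z_0)\le1$ and $E(z_i)\ge C^{-1}i^{-2/(d-2)}$. Here $L$ and $C$ depend only on $d$ and $\beta$.*

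*Proof:* Let $c>0$ be small, and put $b(\omega)=\lambda\rho(2|\omega|)$ with $1\le\lambda<1/\beta$. Assumption B follows from Lemma 3(a). By convexity of $\rho$,

$$c\,b'(c)=2\lambda c\,\rho'(2c)\le\rho(4c)/\beta .\tag{8}$$

Hence $\sigma^*\triangleq4b'(c)/c$ tends to zero with $c$. Choose $\lambda$ so that $\sigma^*$ is a power of $\beta$. For small $c$ we have $\sigma^*\le\min\{1,M\}$.

Consider an iterate with $x=\pm b'(c)$, $t=\Phi(x)$ and $g'(y)=c$. Its peak $v=\pm c$ is active, so (5) gives $h=(-v/2,-c/2,0)$ for every $\varepsilon$. The function $\Phi$ is even and strictly increasing in $|x|$. A step is therefore feasible exactly when $\sigma\le\sigma^*$, and Step 4 produces

$$(x,y,t)\longmapsto(-x,\ y-2b'(c),\ t).\tag{9}$$

We start at $x_0=b'(c)$ and $t_0=\Phi(x_0)\le c\,b'(c)$.

(a) Take $c=3\tau$, $g(y)=cy$ and $y_0=1/(2c)$, and add the constraint $y\ge0$. The optimal value is $0$, so $E(z_0)\le1$ for small $\tau$.

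For small $\tau$, the added constraint is neither $\varepsilon_0$-active nor $\tau$-active while $y\ge y_0/2$. During this time (9) applies, and by (6) no iterate is $\tau$-stationary. We have $y_i\ge y_0/2$ for all $i\le1/(8c\,b'(c))$. The claim follows from (8).

(b) Let $g$ be even, with $g(0)=0$ and

$$g'(y)=y\ \text{ on }[0,c],\qquad g'(y)=c\ \text{ on }[c,3c],\qquad g'(y)=y-2c\ \text{ on }[3c,\infty).$$

Then $g(y)\ge y^2/6$, and Lemma 3(b) applies with $K=2^d/\beta$. Take $y_0=3c$, and choose $c$ by $c^{d-2}=\beta/(d\,2^d\,i)$. Then $i\,b'(c)\le c$, so (9) gives $y_i\ge c$. Hence $E(z_i)\ge c^2/2$. □

If $\rho(s)=s^d$ with $d$ even, the constraints in this proof are polynomials of degree $d$ in $\omega$ with oscillation at least $1$. This gives the polynomial bounds stated in the Introduction.

The problems in Theorem 2 are tuned to $\tau$ or to $i$. Appendix B shows that, for $\beta\ge5/6$, one fixed polynomial problem attains the rate in (b) from an open set of starting points. If the peak may be infinitely flat, one problem suffices for any given parameters and any prescribed rate.

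**Theorem 3.** *Fix any parameters for Algorithm I and any positive sequence $r_i\to0$. There is a strictly convex $b\in C^\infty[-1,1]$ with the following properties. Problem (7) with $g(y)=y^2/2$ is admissible and satisfies Assumptions A and C. From $z_0=(0,\frac12,0)$, Algorithm I generates an infinite sequence with*

$$E(z_i)\ge r_i\quad\text{for all large }i,$$

*whereas the tested algorithm has $E(z_i)=O(i^{-2})$.*

*Proof:* Choose $\frac12=w_0>w_1>\cdots$ tending to zero so slowly that

$$\tfrac12\Big(\frac{w_i}{5}\,e^{-2/w_i^2}\Big)^2\ge r_i\quad\text{for all large }i.\tag{10}$$

We shall construct $b$ so that the peak at $z_i$ satisfies $|v_i|\ge w_i$.

*General facts.* Let $b$ be any smooth convex function with $b\ge0$ and $b(0)\le\frac18$. Then $z_0$ is feasible. Feasibility and descent keep $t_j$ in $[-\frac18,\frac18]$.

If the constraint is omitted from (2), then $h=(0,-y_j,-1)$, and so $\sigma_j\le\frac14$. Otherwise (5) holds with $c=y_j$. In both cases

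$$y_{j+1}=(1-s_j)y_j,\qquad 0<s_j\le\tfrac35,\tag{11}$$

where $s_j=\sigma_j$ in the first case and $s_j=\sigma_j(2+v_j^2)/D$ in the second. Thus $y_j>0$. By (6), the algorithm never stops, and each loop through Steps 2 and 3 is finite.

*Construction of $b$.* We define smooth convex functions $b_0\le b_1\le\cdots$ with two properties:

- $b_i''$ vanishes exactly on $[-w_i,w_i]\cup\{-w_0,\dots,-w_{i-1}\}$;
- the first $i$ iterations are well defined for $b_i$.

Begin with a $b_0\ge0$ that vanishes on $[-w_0,w_0]$ and has $b_0''>0$ elsewhere.

Given $b_i$, let $V$ be the finite set of peaks at $z_0$ and at all trial points of the first $i$ iterations. It contains $v_i$. Since $b_i$ is smooth and is affine on $[-w_i,w_i]$, no leftmost maximizer lies in $(-w_i,w_i]$. We can therefore choose $w_i'\in(w_i,2w_i)$ so that $V$ misses $(-w_i,w_i']$.

Take a smooth nonnegative function that vanishes exactly on $[-1,-w_i]\cup[-w_{i+1},w_{i+1}]$. Integrate it twice from $-1$. Multiply the result by a smooth nonnegative cutoff that equals $1$ near $[-1,w_i]$ and $0$ on $[w_i',1]$. The product $u_i$ is nonnegative and vanishes on $V$.

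Put $b_{i+1}=b_i+\lambda_iu_i$. The cutoff varies only on a compact set where $b_i''>0$. Hence, for small $\lambda_i>0$, the function $b_{i+1}''$ is nonnegative and has the required zero set. We also require $\|\lambda_iu_i\|_{C^i}\le2^{-i-4}$.

This change only lowers $x\omega-b(\omega)$, and leaves it unchanged on $V$. It therefore preserves the peak and the value $\Phi(x)$ at every point used so far. In particular, it preserves the first $i$ iterations.

For $b_{i+1}$ the maximizer at $x_i$ is unique, since otherwise its leftmost maximizer would be $-w_{i+1}\notin V$. So $\Phi$ is differentiable at $x_i$, with derivative $v_i$. All small steps along $h$ are then feasible, and the next iteration is well defined. This completes the induction.

The sequence $b_i$ converges in $C^\infty$ to a convex function $b\ge0$ with $b(0)\le\frac18$. Near each $\omega\ne0$ it is eventually constant. Thus $b''>0$ outside a countable set, and $b$ is strictly convex. All the iterations are preserved in the limit, for the same reason as before. Lemma 3(b) gives Assumptions A and C. Since $E(z_0)\le\frac14$, Theorem 1 gives the bound for the tested algorithm.

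*The rate.* Fix $i$ and put $w=w_i$, so that $|v_j|\ge w$ for $j\le i$. We claim that $y_i\ge(w/5)e^{-2/w^2}$. This is clear if $y_i>w/2$.

Otherwise let $l$ be the first index with $y_l\le w/2$. By (11), $y_l\ge w/5$. For $l\le j<i$, iteration $j$ lowers $t$ either by $s_j$ or, according to (5), by

$$s_j\,\frac{v_j^2-y_j^2}{2+v_j^2}\ \ge\ \frac{s_jw^2}{4}.$$

Since $t$ can fall by at most $\frac14$, we get $\sum_{j=l}^{i-1}s_j\le w^{-2}$. The claim follows from (11) and the inequality $1-s\ge e^{-2s}$ on $[0,\frac35]$. Finally $E(z_i)\ge y_i^2/2$, so (10) completes the proof. □

## V. Arbitrary Step Sizes

In Section IV the iterates are slowed by a narrow valley, and a step that landed on its floor would remove the difficulty. One might therefore hope to repair the method by replacing Step 4. We now show that no such replacement gives a uniform bound.

We take $x\in\mathbb R^2$ and arrange that the direction never points at the floor $x=0$. This is achieved with secondary peaks that appear and disappear as $x$ turns. Write $u\wedge v=u_1v_2-u_2v_1$, and let $\Omega=[\pi/2,7\pi/2]$.

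**Lemma 4.** *There are a polynomial curve $a:\Omega\to\mathbb R^2$ with $\|a\|\le2$ and a number $\kappa\in(0,1)$ such that, for every unit vector $u$:*

*(a) $\max_\omega\langle a(\omega),u\rangle\ge\frac14$;*

*(b) for every polynomial $q$ with $\|q\|_{C^2(\Omega)}\le\kappa$, the vector*

$$v=\operatorname{Nr}\{a(\omega)\mid\omega\text{ is a peak of }\langle a(\cdot),u\rangle+q\}$$

*satisfies $|u\wedge v|\ge\kappa$.*

Let $c=\kappa/2$. Let $q_0(\omega)=(\omega/11)^k$ with $k$ greater than the degree of $a$, so that $0\le q_0\le1$ on $\Omega$. For $\eta\ge0$ consider

$$\min\{t+cy\mid y\ge0,\ \ \langle a(\omega),x\rangle+\eta\,q_0(\omega)-t\le0\ \ \forall\omega\in\Omega\}.\tag{12}$$

This problem is admissible for every $\eta>0$. It satisfies Assumption A with $L$ independent of $\eta$.

**Theorem 4.** *For any parameters there are a point $z_0$ and a constant $C$ such that the following holds for all small $\eta>0$. The point $z_0$ is feasible for (12). Let $z_{i+1}=z_i+\sigma_ih_i$, where $h_i$ is given by Steps 1–3 of Algorithm I, and the $\sigma_i\ge0$ are any numbers that preserve feasibility. Then, for all*

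$$i\le C^{-1}\log(1/\eta),$$

*we have $E(z_i)\ge c$, and $z_i$ is not $(c/3)$-stationary. The tested algorithm reaches a $(c/3)$-stationary point from $z_0$ within $C$ iterations.*

*Proof:* Choose $t_0>0$ with $9t_0\le\min\{\varepsilon_0,\kappa^2/36\}$. Put $x_0=(t_0/4,0)$ and $y_0=\varepsilon_0+2$. This point is feasible for $\eta\le t_0/2$. By Lemma 4(a), every feasible point has $t\ge\|x\|/4\ge0$.

Let $N$ be the largest integer with $\eta\|q_0\|_{C^2}\le\kappa(\kappa/2)^N\|x_0\|$. For small $\eta$ we have $N\ge C^{-1}\log(1/\eta)$. We show by induction that, for $i\le N$,

$$\|x_i\|\ge(\kappa/2)^i\|x_0\|,\qquad t_i\le t_0,\qquad y_0-y_i\le\frac4\kappa(t_0-t_i).\tag{13}$$

Suppose that (13) holds for some $i<N$. Then $y_i\ge\varepsilon_0+1$, so the constraint $y\ge0$ does not enter (2). The functional constraint is at least $-2\|x_i\|-t_i\ge-9t_0$ on all of $\Omega$. Hence all its peaks enter (2) while $\varepsilon\ge9t_0$.

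Apply Lemma 4(b) with $u=x_i/\|x_i\|$ and $q=\eta q_0/\|x_i\|$. For $\varepsilon\ge9t_0$, the direction is (5) with

$$\kappa\le|u\wedge v|\le\|v\|\le2.$$

By (6), $\|h\|^2\ge\kappa^2/9$. Step 3 accepts this direction at or before the first trial with $\varepsilon\le\kappa^2/18$. That trial still has $\varepsilon\ge9t_0$.

By (5), the step does not raise $t$. The ratio of the $y$-component of $h$ to its $t$-component is

$$\frac{(2+\|v\|^2)c}{\|v\|^2-c^2}\le\frac{3\kappa}{3\kappa^2/4}=\frac4\kappa .$$

Whatever $\sigma_i$ is, $x_{i+1}$ lies on the line through $x_i$ parallel to $v$. The distance of this line from the origin is

$$\|x_i\|\,\frac{|u\wedge v|}{\|v\|}\ge\frac\kappa2\,\|x_i\|.$$

This proves (13) for $i+1$.

Thus $y_i\ge\varepsilon_0+1$ for all $i\le N$. By (6), these iterates are not $(c/3)$-stationary. The optimal value is at most $\eta$, so $E(z_i)\ge c$ when $\eta\le c\varepsilon_0$. The last assertion is Theorem 1(a). □

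For $\eta=0$ the induction never ends, and the method fails for every feasible choice of step sizes. That problem violates admissibility only through an infinite active set at $x=0$, which the iterates never reach. So the finiteness of the active sets assumed in [1] cannot be dropped by changing the line search.

## VI. Conclusions

Using only the peaks preserves convergence but loses the iteration bound that a test on the whole $\varepsilon$-active set provides. For uniformly nonconstant polynomial constraints of even degree $d\ge4$, the worst case is of order $\tau^{-d}$, against $O(\tau^{-3})$ with the test. For smooth convex problems there is no rate at all, and no choice of step sizes restores a uniform bound.

We have treated the conceptual algorithm with the quadratic program and a feasible start. We claim nothing about its linear programming version, or about methods that keep points of $\Omega$ from earlier iterations, such as [3]. Theorem 4 concerns a family of problems. We do not know whether a single admissible convex problem can be arbitrarily slow for all step sizes at once.

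## References

1. C. Gonzaga, E. Polak and R. Trahan, "An Improved Algorithm for Optimization Problems with Functional Inequality Constraints," Memo. UCB/ERL M78/56, University of California, Berkeley; also IEEE Trans. Automat. Control, vol. 25, 1980.
2. E. Polak and D. Q. Mayne, "An Algorithm for Optimization Problems with Functional Inequality Constraints," IEEE Trans. Automat. Control, vol. 21, 1976.
3. E. R. Panier and A. L. Tits, "A Globally Convergent Algorithm with Adaptively Refined Discretization for Semi-Infinite Optimization Problems Arising in Engineering Design," IEEE Trans. Automat. Control, vol. 34, 1989.
4. O. Pironneau and E. Polak, "Rate of Convergence of a Class of Methods of Feasible Directions," SIAM J. Numer. Anal., vol. 10, 1973.
5. E. Polak, *Optimization: Algorithms and Consistent Approximations*, Springer, 1997.
6. C. Melcher, Z. Alizadeh, L. Hiett, A. Jalilzadeh and E. Yazdandoost Hamedani, "Semi-infinite Nonconvex Constrained Min-Max Optimization," arXiv:2510.12007.
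7. P. Apkarian, D. Noll and L. Ravanbod, "Non-smooth Optimization for Robust Control of Infinite-Dimensional Systems," arXiv:1804.11320.
8. D. Davis and D. Drusvyatskiy, "Stochastic Model-Based Minimization of Weakly Convex Functions," SIAM J. Optim., vol. 29, 2019.
9. J. Li and S. Pan, "Optimal Oracle Complexity for Weakly Convex Optimization," arXiv:2608.03246.
10. P. Wolfe, "On the Convergence of Gradient Methods under Constraint," IBM J. Res. Develop., vol. 16, 1972.
11. A. Asl and M. L. Overton, "Analysis of the Gradient Method with an Armijo–Wolfe Line Search on a Class of Non-smooth Convex Functions," Optim. Methods Softw., vol. 35, 2020.
12. M. Yashtini, "On the Global Convergence Rate of the Gradient Descent Method for Functions with Hölder Continuous Gradients," Optim. Lett., vol. 10, 2016.
13. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

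## Appendix A. Proofs for §§III–V

**Proof of Lemma 1.** Let $z$ be the iterate and $s=\|h\|\ge\sqrt{2\delta\varepsilon}$. We omit the superscript $j$. For $\sigma\le1/L$,

$$f^0(z+\sigma h)-f^0(z)\le-\sigma s^2+\tfrac12L\sigma^2s^2\le-\tfrac12\sigma s^2,\tag{A1}$$

so the cost test in (3) holds.

If $\omega\notin\Omega_\varepsilon(z)$, then $\phi(z+\sigma h,\omega)\le-\varepsilon+L\sigma s$. This is nonpositive for $\sigma\le\varepsilon/(Ls)$.

If $\omega\in\Omega_\varepsilon(z)$, take the peak $\omega'$ of Assumption B and put $r=|\omega'-\omega|$. This peak is $\varepsilon$-active, so its gradient appears in (2). Therefore $\langle\nabla_z\phi(z,\omega),h\rangle\le-s^2+Lrs$. Also $\phi(z,\omega)\le-\rho(r)$, because $z$ is feasible. For $\sigma\le1/L$ we obtain

$$\phi(z+\sigma h,\omega)\le-\rho(r)+\sigma s\,(Lr-s/2).$$

The right side is nonpositive if $r\le s/(2L)$. Since $\rho(r)/r$ is nondecreasing, it is also nonpositive for larger $r$, provided that $\sigma s^2\le2\rho(s/(2L))$.

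Thus (3) holds for all positive $\sigma$ up to

$$\bar\sigma=\min\Big\{M,\ \frac1L,\ \frac{\varepsilon}{Ls},\ \frac{2\rho(s/(2L))}{s^2}\Big\},$$

and the accepted step is at least $\beta\bar\sigma$. If it is at most $1/L$, then (A1) gives a decrease of at least $\beta\bar\sigma s^2/2$. If it exceeds $1/L$, then (3) gives a decrease of at least $\alpha\delta\varepsilon/L$. The stated bound follows from $s\ge\sqrt{2\delta\varepsilon}$ and $\varepsilon\le\varepsilon_0$.

For the tested algorithm, (4) gives $\phi(z+\sigma h,\omega)\le0$ on $\Omega_\varepsilon(z)$ whenever $\sigma\le1/L$. The last term of $\bar\sigma$ may then be dropped. □

**Proof of Lemma 2.** For a fixed weight $\mu$ on $\nabla f^0$, the shortest convex combination is $((1-\mu)v,\ \mu c,\ 2\mu-1)$. Its norm is least at $\mu=(2+\|v\|^2)/D$. This gives (5) and the equality in (6). The inequality holds because $\min_\mu\,[\mu^2c^2+(2\mu-1)^2]=c^2/(4+c^2)$. □

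**Proof of Lemma 3.** (a) For $\omega>\omega'$ we have

$$b'(\omega)-b'(\omega')\ge2b'\big((\omega-\omega')/2\big).$$

For arguments of opposite signs this follows from the convexity of $b'$ on $[0,1]$. For arguments of equal sign it follows from its superadditivity there.

The optimality of $v$ gives $(x-b'(v))(v-\omega)\ge0$. The rise from $\omega$ to $v$ is therefore at least

$$b(\omega)-b(v)-b'(v)(\omega-v)\ge\int_0^{|\omega-v|}2b'(s/2)\,ds=4b(|\omega-v|/2).$$

(b) The point $z^*=(x^*,0,t^*)=(b'(0),0,-b(0))$ is a solution, and $E(z)=t-t^*+g(y)$. Assumption A is immediate.

At a feasible point, $t-t^*\ge\max_{|\omega|\le1}[(x-x^*)\omega-K\omega^2]$. If $E(z)\le1$, this forces $|x-x^*|\le2K$, and then $(x-x^*)^2\le4K(t-t^*)$. Also $y^2\le6g(y)$ and $(t-t^*)^2\le t-t^*$. Adding these gives $\|z-z^*\|^2\le(4K+6)E(z)$. Finally, take $\bar z=z^*+(0,0,1)$. □

**Proof of Lemma 4.** Let $e(\theta)=(\cos\theta,\sin\theta)$ and $o=(\frac12,0)$. As $\omega$ runs through $\Omega$, the point $o+e(\omega)$ travels one and a half times round a circle. We use three points of this circle:

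$$P=o+e(90^\circ)=(\tfrac12,1),\qquad Q=o+e(270^\circ)=(\tfrac12,-1),\qquad R=o+e(120^\circ)=(0,\tfrac{\sqrt3}{2}).$$

The path starts at $P$ and ends at $Q$. We add a small bend at its first passage through $R$.

Fix a smooth, compactly supported $\chi$ with $\chi'\ge-\frac1{10}$ and $\chi'(0)=10$. Put

$$\gamma_n(\omega)=o+e(\omega)+\tfrac1n\,\chi\big(n(\omega-2\pi/3)\big)\,e(280^\circ).$$

The last term is supported in an interval $I_n$ that shrinks to $2\pi/3$. On $I_n$,

$$\gamma_n'=e(210^\circ)+\chi'\,e(280^\circ)+O(1/n).$$

For large $n$ this vector has length at least $\frac12$ and direction in $[200^\circ,280^\circ]$. Its first coordinate is below $-\frac12$ at both ends of $I_n$, and above $\frac12$ at $2\pi/3$.

Choose polynomial curves $a_n$ with $\|a_n-\gamma_n\|_{C^2}\le1/n$. For large $n$ they satisfy $\|a_n\|\le2$ and (a). We claim that (b) holds with $a=a_n$ and $\kappa=1/n$ for some large $n$.

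If not, there are unit vectors $u_n$ and polynomials $q_n\to0$ in $C^2$ whose vectors $v_n$ satisfy $u_n\wedge v_n\to0$. Pass to a subsequence along which $u_n\to u=e(\theta)$ and the images of the peaks under $a_n$ converge, in the Hausdorff metric, to a set $Y$. Then $v_n\to\operatorname{Nr}Y$, so

$$\operatorname{Nr}Y=\lambda u\quad\text{for some }\lambda\in\mathbb R.\tag{A2}$$

Let $A=o+u$, the unique maximizer of $\langle\cdot,u\rangle$ on the circle. The set $Y$ has three properties.

(i) *$A\in Y\subset\{A,P,Q,R\}$.* The images of global maximizers tend to $A$. At an interior peak outside $I_n$, the first derivative vanishes and the second is nonpositive. In the limit this gives $e(\omega)=u$. Every other peak is an endpoint of $\Omega$ or lies in $I_n$.

(ii) *Both $P$ and $Q$ belong to $Y$ if $\cos\theta>0$, and neither does if $\cos\theta<0$.* The derivatives at the left and right endpoints tend to $-\cos\theta$ and $\cos\theta$. Moreover $A\notin\{P,Q\}$ when $\cos\theta\ne0$.

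(iii) *If $R\in Y$, then $\theta\in[110^\circ,190^\circ]$ modulo $180^\circ$. If $\theta=0^\circ$ or $180^\circ$, then $R\in Y$.* For the first statement, either $R=A$ and $\theta=120^\circ$, or $u$ is orthogonal to a limit of tangents on $I_n$. For the second, the derivative changes sign at least twice on $I_n$, so $I_n$ contains a peak.

We now show that (A2) is impossible.

*Case 1: $\lambda=0$.* The origin then lies in the convex hull of $Y$. If $\cos\theta\ge0$, the points $A,P,Q$ have positive first coordinates, while $R\ne0$ has first coordinate zero. This is a contradiction. If $\cos\theta<0$, then $Y\subset\{A,R\}$. We would need $R\in Y$ and $A=-R$, that is, $\theta=240^\circ$. This contradicts (iii).

*Case 2: $\lambda\ne0$.* Every $p\in Y$ satisfies $\langle p,\lambda u\rangle\ge\lambda^2$, and $\langle A,u\rangle\ge\frac12$. Hence

$$\langle p,u\rangle\ge\lambda>0\qquad\forall p\in Y.\tag{A3}$$

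The point $\lambda u$ is a convex combination of the points of $Y$ that give equality. Since $Y$ lies on a circle, there are one or two such points.

Suppose there is one, so that it equals $\lambda u$.

- If it is $A$, then $Y=\{A\}$ and $\sin\theta=0$. This contradicts (iii).
- If it is $P$ or $Q$, then $\cos\theta>0$ and both lie in $Y$. Since $\langle P,Q\rangle<0$, this contradicts (A3).
- If it is $R$, then $\theta=90^\circ$. This contradicts (iii).

Suppose there are two. Neither is $A$, and $u$ is normal to their chord.

- For $\{P,Q\}$ we get $\theta=0^\circ$. Then $R\in Y$ and $\langle R,u\rangle=0$, which contradicts (A3).
- For $\{P,R\}$ and $\{Q,R\}$ we get $\theta=105^\circ$ and $\theta=195^\circ$ respectively, modulo $180^\circ$. Both contradict (iii). □

## Appendix B. A Polynomial Example

Let $d\ge4$ be even, and consider

$$\min\{t+\tfrac12y^2\mid x\omega-\omega^d/d-t\le0\ \ \forall\omega\in[-1,1]\}.\tag{B1}$$

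**Proposition 1.** *Let $\beta\ge5/6$, the other parameters being arbitrary. There is a nonempty open set of feasible starting points from each of which Algorithm I on (B1) has $E(z_i)=\Theta(i^{-2/(d-2)})$.*

*Proof:* The upper bound follows from Lemma 3 and Theorem 1(b).

For the lower bound, let $w$ be the absolute value of the peak and put $k=1-1/d$. For $|x|\le1$ we have $|x|=w^{d-1}$ and $\Phi(x)=kw^d$. Put $K_1=2^{d+1}$ and $K_2=4\cdot54^d$. We show that, for small $\bar y$, the region

$$0<y\le\bar y,\qquad w\ge y/8,\qquad\Phi(x)\le t\le\min\{K_1w^d,\ K_2y^d\}\tag{B2}$$

is invariant. Points with $w=y<\bar y$ and $t=y^d$ lie in its interior. The constants $C$ below do not depend on $\bar y$.

*The direction.* In (B2) we have $w\le Cy$, and the peak is $K_2y^d$-active. By (6), the direction (5) has $\|h\|^2\ge y^2/6$. For small $\bar y$, Step 3 therefore accepts it with $\varepsilon\ge y^2/24>K_2y^d$.

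By symmetry, assume $x>0$. Along $h$, each unit decrease of $x$ changes $t$ by

$$s=\frac{y^2-w^2}{(2+y^2)w}\in[-w/2,\ 4y].$$

*The largest feasible step.* Let the ray leave the epigraph of $k|x|^{d/(d-1)}$ at the abscissa $-X$. We have $X\ge x/4$, because

$$t+\tfrac54xs\ge(k-\tfrac58)w^d\ge k\,4^{-d/(d-1)}w^d .$$

The last inequality holds for $d=4$ since $\frac34(1-4^{-4/3})>0.63$. It holds for $d\ge6$ since $\frac56\cdot\frac34=\frac58$.

Write $X=W^{d-1}$. Then $W\ge w/2$ and

$$kW^d=t+s(x+X).\tag{B3}$$

If $w<y/2$, then $s\ge y/2$, and (B3) gives $W\ge s$. So $W\ge y/4$ in all cases. Equation (B3) also gives $kW^d\le K_1w^d+20yW^{d-1}$, whence

$$W\le\max\{4w,\ 54y\}\le Cy.$$

For small $\bar y$ we thus have $X<1$, so the ray leaves the feasible set at $-X$. The $x$-component of $h$ has modulus at least $w/3$. The largest feasible step is therefore at most $Cy^{d-2}<\min\{1,M\}$. Step 4 takes a fraction $\lambda\in(\frac56,1]$ of it. Marking the new iterate by $+$, we obtain

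$$y>y_+\ge y-Cy^{d-1}.\tag{B4}$$

*Invariance.* We have $-x_+=\lambda(x+X)-x\ge X/6$. Hence $w_+\ge W/2\ge y_+/8$. By (B3),

$$t_+=kW^d-(1-\lambda)s(x+X)\le W^d+\tfrac16\cdot\tfrac w2\cdot5X\le2W^d\le K_1w_+^d .$$

If $w\le2y$, then $W\le54y$, and so $t_+\le\frac12K_2y^d$. If $w>2y$, then $s\le-w/4$ and the abscissa moves by at least $x$. In that case

$$t_+\le t-\tfrac14w^d\le\Big(1-\frac1{4K_1}\Big)K_2y^d .$$

In both cases (B4) gives $t_+\le K_2y_+^d$ for small $\bar y$. So (B2) is invariant.

Inequality (B4) now holds at every iteration. Thus $y_i^{2-d}$ grows by at most a constant per iteration, and $E(z_i)\ge y_i^2/2$ gives the lower bound. □
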